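# Randomization Tests for Weak Null Hypotheses with Many Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher randomization test (FRT) with a studentized statistic is exact under a sharp null hypothesis. For a fixed number $d$ of outcomes, it is also asymptotically conservative under the weak null hypothesis. We ask how many outcomes this conservativeness can pay for in a two-arm completely randomized experiment with $N$ units, and find three thresholds. First, if the leverages of the units are $O(d/N)$, the test is asymptotically valid for $d=o(N^{2/3})$, and the exponent is sharp. Second, if the leverages are also nearly equal, it is valid for $d=o(N^{4/5})$, and the exponent is sharp when the arms are unequal. Third, with equal arms the threshold is $N/4$ in two settings: fixed populations with a diffuse hat matrix and mild effect heterogeneity, and typical populations drawn from a normal law with arbitrary covariance. In both, the type I error can tend to one when $d/N$ has a limit in $(1/4,1)$. The gain comes from finite-population inference: on independent normal samples of equal size, the same test can fail just beyond $N^{2/3}$.

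## 1. Introduction to Randomization Tests with Many Outcomes

### 1.1 Literature Review

Experiments often record many outcomes on each unit. The FRT (Fisher, 1935) tests exactly whether the treatment leaves all of them unchanged, however many there are. The weak null hypothesis of Neyman (1923), which concerns only average effects, is harder to test. Wu and Ding (2021) proved that the FRT with a Wald-type statistic $X^2$ is asymptotically conservative for it. Their Theorem 5 covers outcomes of fixed dimension $d$, and they left $d\to\infty$ open. Cohen and Fogarty (2022) treated other multivariate statistics, again in fixed dimension. Janssen (1997) and Chung and Romano (2016) gave related results for independent samples.

Design-based theory has since moved in other directions. Shi and Ding (2022) let the number of treatments grow. Lei and Ding (2021) let the number of covariates grow, and showed that correlation between leverages and residuals biases regression adjustment. A similar quantity drives our first threshold. For one outcome, Sudijono et al. (2026) studied finite-sample validity in the binary case, and Chen et al. (2026) studied populations dominated by a few units.

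For independent samples, Bai and Saranadasa (1996) and Pan and Zhou (2011) analyzed Hotelling's statistic in proportional dimension with a single covariance matrix. Wang and Xu (2022) allowed unequal covariances, using a randomization test that inverts no matrix. We know of no earlier result on the FRT with $X^2$ under the weak null hypothesis when the number of outcomes diverges.

### 1.2 Our Contributions

Conservativeness is usually counted as a cost of finite-population inference. We show that it buys dimension. Effect heterogeneity shrinks $X^2$, because Neyman's covariance estimator is too large. It can also inflate $X^2$, because inverting a noisy covariance estimator creates a bias that the randomization distribution does not fully reproduce. Comparing the two effects gives the table below. Here $d\to\infty$, and "fail" means that the type I error tends to one.

| Populations | Arms | Valid for | Can fail for |
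|---|---|---|---|
| Leverages $O(d/N)$ | any | $d\ll N^{2/3}$ | $N^{2/3}\ll d\ll N/\log N$ |
| Leverages also nearly equal | unequal | $d\ll N^{4/5}$ | $N^{4/5}\ll d\ll N/\log N$ |
| Leverages also nearly equal | equal | $d\ll N/\log N$ | |
| Diffuse, mild heterogeneity | equal | $\lim d/N\in(0,1/4)$ | $\lim d/N\in(1/4,1)$ |
| Normal draws, any covariance | equal | $d\le N/4$ | $\lim d/N\in(1/4,1)$ |

The first four rows assume no outcome model. We also give an observable correction that keeps the test valid for $d\ll N/\log N$ whenever the leverages are $O(d/N)$.

### 1.3 Organization and Notation

Section 2 sets up the problem, and Section 3 states the thresholds. Section 4 gives comparisons and the correction. Section 5 concludes. The proofs are in the appendix.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $a\ll b$ for $a/b\to0$. With $\Phi$ the standard normal distribution function, let $\Psi_\alpha(t)=\Phi\{\Phi^{-1}(\alpha)+t\}$. It is increasing in $t$, and $\Psi_\alpha(0)=\alpha$.

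## 2. Framework

### 2.1 The Experiment and the Test

Unit $i$ has fixed potential outcomes $Y_i(1),Y_i(2)\in\mathbb R^d$, which together form the Science Table. Let $\bar Y(j)$ and $S(j,j)$ be their finite-population means and covariances. Complete randomization assigns $N_1=pN$ units to arm 1 and $N_2=qN$ to arm 2, with indicators $W_i(j)$. We assume throughout that the weak null hypothesis $\bar Y(1)-\bar Y(2)=x$ holds.

With $\hat\tau$ the difference in sample means and $\hat S(j,j)$ the sample covariances, let
$$X^2=(\hat\tau-x)^\top\{\hat S(1,1)/N_1+\hat S(2,2)/N_2\}^{-1}(\hat\tau-x).$$
Set $X^2=\infty$ if the matrix is singular. The FRT imputes $Y_i^*(2)=Y_i^{\rm obs}-W_i(1)x$ and $Y_i^*(1)=Y_i^*(2)+x$. It computes $X_\pi^2$ from this table under an independent assignment, and reports the $p$-value $\mathbb P(X_\pi^2\ge X^2\mid W)$. The increasing transform
$$T=X^2/(1+X^2/N)\in[0,N]$$
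gives the same $p$-value.

Let $\rho_N(\alpha)$ be the probability that the $p$-value is at most $\alpha$. The test is *valid* if $\limsup\rho_N(\alpha)\le\alpha$ for every $\alpha\in(0,1)$. It *fails* if $\rho_N(\alpha)\to1$ for every such $\alpha$.

### 2.2 Heterogeneity and Leverage

Assume $\Omega=(N-1)\{S(1,1)/p+S(2,2)/q\}\succ0$, and put
$$y_i(j)=\Omega^{-1/2}\{Y_i(j)-\bar Y(j)\},\qquad u_i=\frac{q\,y_i(1)+p\,y_i(2)}{\sqrt{pq}},\qquad e_i=y_i(1)-y_i(2).$$
The $N\times d$ matrices $U$ and $E$ with rows $u_i^\top$ and $e_i^\top$ satisfy
$$U^\top1_N=E^\top1_N=0,\qquad U^\top U+E^\top E=I.$$
Every such pair arises from a Science Table. The eigenvalues of $U^\top U$ are the finite-population versions of the weights $a_j\in[0,1]$ in Wu and Ding's weighted chi-squared limit.

The *leverage* of unit $i$ is $h_i=|u_i|^2+|e_i|^2$. The leverages have mean $\kappa=d/N$. Define
$$h=\max_ih_i,\qquad \theta=\|E\|_F^2,\qquad \nu=\sum_i(h_i-\kappa)^2,\qquad \beta=\Big|\sum_ih_ie_i\Big|^2,\qquad \gamma=\frac{q-p}{\sqrt{pq}}.$$
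Thus $\theta=\sum_j(1-a_j)$ is the total conservativeness. The quantity $\nu$ measures the unevenness of the leverages, $\beta$ their association with the effects, and $\gamma$ the imbalance of the design. Always $\beta\le\nu\le dh$.

### 2.3 Asymptotics

In all results, $N\to\infty$, $d\to\infty$, and $p$ stays in a compact subset of $(0,1)$. We use two further conditions where stated.

**Assumption 1.** $h\log N\to0$.

**Definition 1.** A sequence of $d$-dimensional subspaces orthogonal to $1_N$, with projections $P$, is *diffuse* if $\omega=\max_{i,k}|(P-\kappa I)_{ik}|$ satisfies $N\omega^2\ll\sqrt d$.

Assumption 1 is the usual negligibility condition with an extra logarithm. It forces $d\ll N/\log N$. Diffuseness permits $d$ of order $N$, and uniformly random subspaces have it (Lemma A6).

Given $V$ with $V^\top V=I$ and $V^\top1_N=0$, and $|s|<1$, the *rescaled table* has $U=cV$ and $E=sV$, where $c=\sqrt{1-s^2}$. In this table the treatment changes only the common scale of the centered outcomes.

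## 3. Dimension Thresholds

### 3.1 Small Leverages

**Theorem 1.** If Assumption 1 holds and $\nu+\gamma^2dh^2\ll\sqrt d+\theta$, then
$$\rho_N(\alpha)=\Psi_\alpha\big(-\theta/\sqrt{2d}\big)+o(1).$$
In particular, the test is valid.

The theorem allows any amount of heterogeneity. Since $\nu\le dh$, it has the following immediate consequence.

**Corollary 1.** Suppose $h=O(d/N)$. The test is valid in each of these cases:

1. $d\ll N^{2/3}$;
2. $\nu\ll\sqrt d$ and $d\ll N^{4/5}$;
3. $\nu\ll\sqrt d$, $N_1=N_2$ and $d\ll N/\log N$.

### 3.2 Uneven Leverages

**Theorem 2.** (a) Suppose $N_1=N_2$, Assumption 1 holds, and $\theta+\beta=O(\sqrt d+|\beta-\theta|)$. Then
$$\rho_N(\alpha)=\Psi_\alpha\big\{(\beta-\theta)/\sqrt{2d}\big\}+o(1).$$

(b) Suppose $4$ divides $N$ and $N^{2/3}\ll d\ll N/\log N$. For any allocation, there are tables with $h\le2d/N$ on which the test fails, although the treatment affects only one of the $d$ outcomes.

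The danger is an effect that is correlated with leverage. In part (b), the $d-1$ unaffected outcomes supply the leverage, and the remaining outcome supplies the effect.

### 3.3 Unequal Arms

**Theorem 3.** Suppose $p$ has a limit other than $1/2$, and $N^{2/3}\le d\ll N/\log N$. For any $V$ with diffuse column space, the rescaled table with $s=2\gamma\kappa$ has
$$\rho_N(\alpha)=\Psi_\alpha\big(2\sqrt2\,\gamma^2d^{5/2}/N^2\big)+o(1).$$

These tables have $h\sim d/N$ and $\nu\ll\sqrt d$, so the exponent $4/5$ in Corollary 1 cannot be raised. The proof shows that rescaling shifts $T$, relative to its randomization distribution, by about $4\gamma\kappa ds-ds^2$. The bias is linear in $s$ and the conservativeness is quadratic, so a small amount of heterogeneity does the damage.

### 3.4 Equal Arms

With equal arms the linear term vanishes. Bias and conservativeness are then both quadratic, and their constants decide the outcome.

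**Theorem 4.** Suppose $N_1=N_2$, $d/N\to\kappa_\infty\in(0,1)$, and the column space of $U$ is diffuse. There is $\delta_0>0$, depending only on $\kappa_\infty$, such that:

(a) if $\kappa_\infty<1/4$ and $\|E\|\le\delta_0$, the test is valid;

(b) if $\kappa_\infty>1/4$, the test fails on the rescaled table for any fixed $0<|s|\le\delta_0$.

The condition $\|E\|\le\delta_0$ says that every weight $a_j$ is at least $1-\delta_0^2$. The effects are otherwise arbitrary. The constant arises because the largest net shift of $T$ is about $-(1-\kappa)(1-4\kappa)\theta$.

For normally generated tables, we can remove the bound on heterogeneity and include the boundary.

**Theorem 5.** Let $N_1=N_2$. Draw the pairs $(Y_i(1),Y_i(2))$ independently from a $2d$-variate normal law, which may depend on $N$, with marginal covariances satisfying $\Sigma_1+\Sigma_2\succ0$. Hold the table fixed, and let $x$ be its realized average effect.

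(a) If $d\le N/4$, then $\rho_N(\alpha)\le\alpha+o_{\mathbb P}(1)$ for every sequence of such laws.

(b) If $d/N$ has a limit in $(1/4,1)$, then $\rho_N(\alpha)\to1$ in probability for some sequence of such laws.

Here $\rho_N(\alpha)$ is still a probability over the assignment alone. Convergence in probability refers to the draw of the table.

## 4. Comparisons and an Extension

### 4.1 Two Related Tests

To go past $N^{2/3}$, our results use both the randomization distribution and the finite-population hypothesis. The next proposition shows what happens when either is replaced by its classical counterpart.

**Proposition 1.** (a) Suppose $E=0$, $h=O(d/N)$ and $N^{2/3}\ll d\ll N/\log N$. Then the test that refers $X^2$ to $\chi_d^2$ fails.

(b) Apply the FRT with $x=0$ to independent samples of size $N/2$ from $\mathcal N\{0,(1+r)I\}$ and $\mathcal N\{0,(1-r)I\}$, with fixed $r\in(0,1)$. If $N^{2/3}\ll d\le N/4$, it fails.

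### 4.2 An Observable Correction

Let $\nu^*$ be the value of $\nu$ for the imputed table. It is computed from the diagonal of the hat matrix of the centered $Y_i^*(2)$. Put
$$D=2(1+\gamma^2)\nu^*+\gamma^2d\kappa^2\log(1/\kappa).$$

**Proposition 2.** Suppose Assumption 1 holds, and either $N_1=N_2$ or $h=O(d/N)$. Then the test with $p$-value $\mathbb P(T_\pi+D\ge T\mid W)$ is valid.

Since $D\ge0$, this test keeps its finite-sample level under the sharp null hypothesis. Under Assumption 1 the correction is $o_{\mathbb P}(d)$, while the critical value is about $d$.

## 5. Discussion

When outcomes are many, equal allocation and even leverages each protect the studentized FRT. The experimenter chooses the first and can examine the second through $\nu^*$.

Our results are asymptotic and concern type I error with two arms. The threshold $N/4$ is proved for arbitrary heterogeneity only under normal generation, and without a model only for mild heterogeneity. We have not treated unequal arms with $d$ of order $N/\log N$ or larger. These cases, factorial designs and power remain open.

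# Appendix

Positive constants $C,c_0,c_1$ do not depend on $N$. Let $\eta_i=\{W_i(1)-p\}/\sqrt{pq}$, so that $\sum_i\eta_i=0$ and $\eta_i^2=1+\gamma\eta_i$. Put $H=UU^\top$, $\ell_i=|u_i|^2$, $g_i=u_i^\top e_i$ and $\tilde h_i=h_i-\kappa$. Define
$$M_i=\gamma u_iu_i^\top+u_ie_i^\top+e_iu_i^\top,\qquad \Delta=\sum_i\eta_iM_i,\qquad v=U^\top\eta,\qquad w=\gamma v+E^\top\eta,$$
$$Q=\sum_{i\ne k}H_{ik}\eta_i\eta_k,\qquad \sigma^2=2\sum_{i\ne k}H_{ik}^2,\qquad \mu=\sum_iM_iu_i,\qquad \Gamma=|\mu|^2+\sum_i\|M_i\|_F^2.$$
Stars denote the same quantities for the imputed table and the new assignment.

Since $\|U\|,\|E\|\le1$, we always have $\|\Delta\|\le C$. Also $|M_it|\le C\sqrt h\,(|u_i^\top t|+|e_i^\top t|)$ for every vector $t$, and
$$\|M_i\|\le Ch,\qquad \sum_iM_i^2\preceq ChI,\qquad \sum_i\|M_i\|_F^2\le C(\gamma^2dh+h\theta).\tag{A1}$$
Because $|g|^2$ and $\sum_i|e_i|^4$ are at most $h\theta$,
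$$\mu=(\gamma U+E)^\top\ell+U^\top g=(\gamma U+E)^\top\tilde h+O(\sqrt{h\theta}).\tag{A2}$$
In particular, $\Gamma\le Cdh$.

Let $\mathbb E_0$ denote expectation when the $W_i(1)$ are independent Bernoulli$(p)$ variables, and write $\|f\|_r=(\mathbb E_0|f|^r)^{1/r}$. Hypercontractivity gives $\|f\|_r\le C\|f\|_2$ for fixed $r\ge 2$ and polynomials $f(\eta)$ of fixed degree (O'Donnell, 2014, Chapter 10). Minkowski's inequality extends this to vector-valued $f$.

## A1. Lemmas

**Lemma A1.** (i) If $I+\Delta-ww^\top/N\succ0$, then $|T-R|\le C$, where
$$R=v^\top(I+\Delta-ww^\top/N)^{-1}v.$$

(ii) Let $\Pi$ be the centering matrix and $Z=U+\Pi\operatorname{diag}(\eta_i-\gamma)E$. If $Z$ has full column rank, the imputed table has $E^*=0$ and, up to rotation, $U^*=Z(Z^\top Z)^{-1/2}$. If $Z^\top Z\succeq c_0I$, then
$$h^*\le Ch,\qquad \|H^*-H\|_F^2\le C\theta,\qquad |\tilde h^*-\tilde h|^2\le Ch\theta.$$

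(iii) If $N_1=N_2$ and $Z$ has full column rank, then $T_\pi=d+Q^*+O(1)$.

*Proof.* (i) Put $r_i=\eta_iy_i(W_i)/\sqrt{pq}=\eta_iu_i+e_i$, where $W_i$ is the arm of unit $i$. Then
$$\sum_i r_i=v=N\Omega^{-1/2}(\hat\tau-x),\qquad \sum_i\eta_ir_i=w,\qquad \sum_i r_ir_i^\top=I+\Delta.$$
The vectors $1_N$ and $\eta$ are orthogonal and have squared length $N$. So the within-arm scatter matrix of the $r_i$ is
$$K=I+\Delta-(vv^\top+ww^\top)/N.$$
Replacing $N_j(N_j-1)$ by $N_j^2$ turns $X^2$ into $v^\top K^{-1}v$, which equals $R/(1-R/N)$ by the Sherman–Morrison formula. The replacement changes $X^2$, and hence $T\le N$, by a factor $1+O(1/N)$. If $K$ is singular, then $T=R=N$.

(ii) Since $1/\eta_i=\eta_i-\gamma$, the rows of $Z$ are the centered $r_i/\eta_i$. These are a nonsingular linear transform of the centered imputed outcomes. We have $\|Z\|\le C$ and $\|Z-U\|_F\le C\sqrt\theta$, and the rows of $Z$ have norm at most $C\sqrt h$. Hence $\|Z^\top Z-I\|_F\le C\sqrt\theta$. When $Z^\top Z\succeq c_0I$, it follows that $h^*\le Ch$ and $\|U^*-U\|_F\le C\sqrt\theta$. These give the other two bounds.

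(iii) Here $\Delta^*=0$ and $w^*=0$, so $R^*=|v^*|^2=d+Q^*$. ∎

The next lemma passes from independent to complete randomization. It uses the classical symmetrization of polynomials; Filmus and Mossel (2019) give related comparisons.

**Lemma A2.** (i) For a vector-valued polynomial $f(\eta)$ of fixed degree and large $N$, $\mathbb E|f|^2\le C\|f\|_2^2$.

(ii) If $\sigma\to\infty$, then $Q/\sigma$ is asymptotically $\mathcal N(0,1)$.

*Proof.* Let $L=N^{-1/2}\sum_i\eta_i$, and let $f$ be real of degree $k$. Under $\mathbb E_0$, given that $n$ units are in arm 1, a product of $j$ distinct $W_i(1)$ has mean $\binom nj/\binom Nj$. Thus $\mathbb E_0(f\mid L)$ is a polynomial in $L$ of degree at most $k$, with constant term $\mathbb Ef$. Its coefficients solve a linear system with matrix $(\mathbb E_0L^{i+j})_{0\le i,j\le k}$, which tends to the nonsingular matrix of normal moments. Therefore
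$$|\mathbb Ef|\le C\max_{0\le j\le k}|\mathbb E_0(fL^j)|.\tag{A3}$$
Applying this to $|f|^2$, with Cauchy–Schwarz and hypercontractivity, proves (i).

For (ii), first replace $\eta$ by a standard normal vector. The matrix of $Q$ has zero trace and norm at most one, so $Q/\sigma$ is asymptotically normal by Lyapunov's theorem. Centering the vector changes $Q$ by $O_{\mathbb P}(1)$ and makes it independent of $L$. So $(Q/\sigma,L)$ tends to a pair of independent standard normals.

We now use the invariance principle (Mossel et al., 2010, Theorem 2.1). Consider a multilinear polynomial of fixed degree and unit variance in independent standardized variables with bounded third moments. If its influences tend uniformly to zero, then so does its Kolmogorov distance from its Gaussian version. Linear combinations of $Q/\sigma$ and $L$ have influences $O(\sigma^{-2}+N^{-1})$, so the joint limit also holds under $\mathbb E_0$. By hypercontractivity, all joint moments converge. Apply (A3) to $(Q/\sigma)^j$ minus the $j$th normal moment, and use the method of moments. ∎

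Let $m_k=\mathbb E_0(v^\top\Delta^kv)$. From the orthogonal expansion
$$\Delta v=\mu+\gamma\sum_i\eta_iM_iu_i+\sum_{i<k}\eta_i\eta_k(M_iu_k+M_ku_i),\tag{A4}$$
we obtain $m_0=d-\theta$, $m_1=\gamma\sum_iu_i^\top M_iu_i$, and
$$m_2=|\mu|^2+\gamma^2\sum_i|M_iu_i|^2+\sum_{i\ne k}\big\{|M_iu_k|^2+(M_iu_k)^\top M_ku_i\big\}\le C\Gamma.\tag{A5}$$

**Lemma A3.** (i) For symmetric matrices $B_i$ and vector-valued $f$ of fixed degree,
$$\Big\|\sum_i\eta_iB_if\Big\|_2\le C\Big\|\sum_iB_i^2\Big\|^{1/2}\|f\|_2.$$

(ii) $|m_3|+m_4\le Ch\Gamma$.

(iii) $\|v^\top\Delta^kv-m_k\|_2^2$ is at most $C\Gamma$ for $k=1,2$, and at most $C\Gamma(1+h|\mu|^2)$ for $k=3,4$.

*Proof.* (i) Write $f=\sum_Sf_S\prod_{i\in S}\eta_i$. Multiplication by $\sum_i\eta_iB_i$ equals $\mathcal A+\mathcal A^\top+\mathcal D$, where
$$(\mathcal Af)_S=\sum_{i\in S}B_if_{S\setminus i},\qquad (\mathcal Df)_S=\gamma\sum_{i\in S}B_if_S.$$
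If $f$ has degree $k$, then $\|\mathcal Af\|_2^2\le(k+1)\sum_{S,i}|B_if_S|^2$. This bounds $\mathcal A$ and its adjoint. Also $\|\mathcal Df\|_2\le k|\gamma|\max_i\|B_i\|\,\|f\|_2$.

(ii) Take $B_i=M_i$. By (i), (A1) and (A5), $m_4=\|\Delta^2v\|_2^2\le Ch\Gamma$. Let $z_1$ be the linear part of $z=\Delta v$, so that $\|z_1\|_2^2\le Ch\Gamma$. Because $\mathcal A+\mathcal A^\top$ changes the parity of the degree,
$$m_3=\langle z,\mathcal Dz\rangle+2\langle z_1,(\mathcal A+\mathcal A^\top)(z-z_1)\rangle=O(h\Gamma).$$

(iii) First,
$$\sum_i\|M_iv\|_2^2\le\Gamma,\qquad \sum_i\|M_i\Delta^jv\|_2^2\le Ch\Gamma\quad(1\le j\le3).\tag{A6}$$
Resampling $\eta_i$ adds a bounded multiple of $u_i$ to $v$ and of $M_i$ to $\Delta$. Consider the words obtained from $v^\top\Delta\cdots\Delta v$ by making at least one replacement $v\mapsto u_i$ or $\Delta\mapsto M_i$. By the Efron–Stein inequality, it suffices to bound the sum over $i$ of the squared $L^2$ norm of each word.

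If both ends are replaced, the word is at most $C(|\Delta u_i|+|M_iu_i|)$ in absolute value. The sum is at most $C\sum_{i,k}|M_ku_i|^2\le C\Gamma$.

Suppose only one end, say the left, is replaced. Either the word ends in $M_i\Delta^jv$ and (A6) applies, or it is $u_i^\top\Delta^kv$ and the sum is at most $\|\Delta^kv\|_2^2\le C\Gamma$.

If neither end is replaced, the word begins with $(\Delta^jv)^\top M_i$ and ends with $M_i\Delta^{j'}v$, where the two $M_i$ may be the same letter. By symmetry take $j\le j'$. As $j+j'<k$, we have $j=0$ for $k\le2$ and $j\le1$ for $k\le4$. Let $P_i$ project onto the span of $u_i$ and $e_i$. The word is at most $C|P_i\Delta^jv|\,|M_i\Delta^{j'}v|$. By Cauchy–Schwarz and hypercontractivity, its squared norm is at most
$$C\|P_i\Delta^jv\|_2^2\,\|M_i\Delta^{j'}v\|_2^2.$$
For a unit vector $t$ we have $\|t^\top v\|_2^2\le1$, while (A1) and (A4) give $\|t^\top\Delta v\|_2^2\le|\mu|^2+Ch$. Now (A6) finishes the proof. ∎

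**Lemma A4.** Let Assumption 1 hold.

(i) With probability tending to one, $K\succeq I/2$ and $Z^\top Z\succeq c_0I$. Moreover, $R_0=v^\top(I+\Delta)^{-1}v$ satisfies
$$R_0=Q+\sum_{k=0}^4(-1)^km_k+O_{\mathbb P}\big(\sqrt{dh}+\sqrt{h\Gamma}\,|\mu|\big)+o_{\mathbb P}(h\Gamma).\tag{A7}$$

(ii) Let the nonrandom sequence $\Lambda$ satisfy $\sqrt d+\theta+\beta+\gamma^2\nu=O(\Lambda)$ and $\gamma^2dh^2\ll\Lambda$. Then
$$T=m+Q+o_{\mathbb P}(\Lambda),\qquad T_\pi=m-B+Q^*+o_{\mathbb P}(\Lambda),$$
where
$$m=d-\theta+|(\gamma U+E)^\top\tilde h|^2+\gamma^2\Big(d\kappa+\sum_{i,k}H_{ik}^3\Big),$$
$$B=-\theta+|(\gamma U+E)^\top\tilde h|^2-\gamma^2|U^{*\top}\tilde h|^2.$$

*Proof.* (i) Under independent assignment, (A1) and the matrix Bernstein inequality (Tropp, 2012) bound the probability of $\|\Delta\|\ge t$ by $2d\exp\{-t^2/(Ch)\}$ for $t\le1$. Complete randomization conditions on an event of probability at least $1/(N+1)$. Hence $\|\Delta\|=O_{\mathbb P}(\sqrt{h\log N})=o_{\mathbb P}(1)$. Also $|v|^2+|w|^2=O_{\mathbb P}(d)$, so $\|K-I\|=o_{\mathbb P}(1)$. Total scatter dominates within-arm scatter, so $Z^\top Z\succeq K/\max_i\eta_i^2$.

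Expanding $(I+\Delta)^{-1}$ through the fourth power leaves a remainder in $R_0$ of at most $2\|\Delta\|\,|\Delta^2v|^2=o_{\mathbb P}(h\Gamma)$. Next, $|v|^2=m_0+Q+\gamma\sum_i\eta_i\ell_i$, and the last term is $O_{\mathbb P}(\sqrt{dh})$. Lemmas A2(i) and A3(iii) now give (A7).

(ii) By (A1) and (A2), $|\mu|^2=O(\Lambda)$, while $h\Gamma$, $h\theta$ and $|\gamma|h\sqrt{d\theta}$ are $o(\Lambda)$. So $m_3$, $m_4$ and the errors in (A7) are negligible, and $m_1=\gamma^2\sum_i\ell_i^2+o(\Lambda)$.

In (A5), terms with $i=k$ total $O(h\Gamma)$ and may be added or removed. The array $(\gamma H_{ik}u_i)_{i,k}$ has squared norm at most $\gamma^2dh$, and its squared distance from $(M_iu_k)_{i,k}$ is at most $4h\theta$. Consequently,
$$m_2=|\mu|^2+\gamma^2\sum_i\ell_i(H^2)_{ii}+\gamma^2\sum_{i,k}H_{ik}^3+o(\Lambda).$$
Since $0\le\sum_i\ell_i(H-H^2)_{ii}\le h\theta$, we get $R_0=m-\gamma^2d\kappa+Q+o_{\mathbb P}(\Lambda)$. By (A7), also $R_0=d+O_{\mathbb P}(\sqrt d+\theta+dh)$. Therefore
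$$R-R_0=\frac{\{v^\top(I+\Delta)^{-1}w\}^2}{N-w^\top(I+\Delta)^{-1}w}=\frac{\{\gamma R_0+O_{\mathbb P}(\sqrt{d\theta})\}^2}{N-O_{\mathbb P}(d)}=\gamma^2d\kappa+o_{\mathbb P}(\Lambda).$$
This proves the expansion of $T$.

By Lemma A1(ii), every sequence of imputed tables with $Z^\top Z\succeq c_0I$ satisfies the same hypotheses with the same $\Lambda$. Thus $T_\pi=m^*+Q^*+o_{\mathbb P}(\Lambda)$. That lemma also lets us replace $\tilde h^*$ by $\tilde h$ in $m^*$, and gives
$$\gamma^2\Big|\sum_{i,k}(H_{ik}^{*3}-H_{ik}^3)\Big|\le C\gamma^2h\sqrt{d\theta}=o(\Lambda).\qquad∎$$

**Lemma A5.** Let $m,b,\Lambda$ be nonrandom, with $\Lambda=O(\sqrt d+|b|)$ and $\limsup\kappa<1$. Suppose $Z^\top Z\succeq c_0I$ with probability tending to one, and $\theta+\nu\ll d$ along every subsequence on which $b=O(\sqrt d)$. If
$$T=m+Q+o_{\mathbb P}(\Lambda),\qquad T_\pi=m-b+Q^*+o_{\mathbb P}(\Lambda),$$
then $\rho_N(\alpha)=\Psi_\alpha(b/\sigma_0)+o(1)$, where $\sigma_0^2=2d(1-\kappa)$. If the two relations hold with $\le$ and $\ge$ respectively, the conclusion holds with $\le$.

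*Proof.* Pass to a subsequence on which $b/\sigma_0\to b_\infty\in[-\infty,\infty]$. If the limit is infinite, then $Q,Q^*=O_{\mathbb P}(\sqrt d)$ gives $(T-T_\pi)/b\to1$ in probability. The $p$-value then tends to zero or one according to the sign of $b$.

Otherwise, $\sigma^{*2}=\sigma_0^2-2\nu^*$ and Lemma A1(ii) show that $\sigma/\sigma_0$ and $\sigma^*/\sigma_0$ tend to one. Lemma A2(ii), applied given $W$, shows that the $p$-value is $\Phi(-Q/\sigma-b_\infty)+o_{\mathbb P}(1)$. Apply that lemma again to $Q$. The version with inequalities follows by monotonicity. ∎

**Lemma A6.** For a uniformly random $d$-dimensional subspace orthogonal to $1_N$, $N\omega^2=o_{\mathbb P}(\sqrt d)$.

*Proof.* For fixed $t$, $t^\top Pt$ is distributed as $|\Pi t|^2\chi_d^2/(\chi_d^2+\chi^2_{N-1-d})$ with independent chi-squared variables. Apply their tail bounds to all coordinate vectors and their pairwise sums. A union bound gives $N\omega=O_{\mathbb P}(\sqrt{d\log N}+\log N)$, which suffices. ∎

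## A2. Proofs of the Main Theorems

**Proof of Theorem 1.** Take $\Lambda=\sqrt d+\theta$ in Lemma A4. Since $|\tilde h|^2=\nu\ll\Lambda$, we have $B=-\theta+o(\Lambda)$. Apply Lemma A5 with $b=-\theta$. ∎

**Proof of Theorem 2.** (a) Here $\gamma=0$, so $B=\beta-\theta$. Apply Lemmas A4 and A5 with $\Lambda=\sqrt d+\theta+\beta$.

(b) By the Schur–Horn theorem, there is an $(N/4)\times(d-1)$ matrix $F$ with orthonormal columns and rows of equal length. Stack $F/\sqrt2$, $-F/\sqrt2$ and $N/2$ zero rows to form $F_0$. Let $f_i=N^{-1/2}$ for $i\le N/2$, and $f_i=-N^{-1/2}$ otherwise. With $a=(1+\gamma^2)^{-1/2}$, take
$$U=(F_0,\ a\gamma f),\qquad E=(0,\ af).$$
Then $h\le2\kappa$, $\theta\le1$, $\nu=(d-1)^2/N$ and $\tilde h=\sqrt\nu f$.

Here $Z=(F_0,\ a\Pi\operatorname{diag}(\eta)f)$. Since $F_0^\top f=0$ and $\sum_i\eta_if_i^2=0$, we have $U^{*\top}\tilde h=0$. Hence $B=(1+\gamma^2)\nu-\theta\gg\sqrt d$. Apply Lemmas A4 and A5 with $\Lambda=\nu$. ∎

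**Proof of Theorem 3.** Let $P=VV^\top$ and $\Lambda=\sqrt d+d\kappa^2$. Diffuseness and $d\ge N^{2/3}$ give $\omega\ll\kappa$, $h\sim\kappa$ and $\nu\ll\sqrt d$. Also $\theta=ds^2=O(d\kappa^2)$. By (A2) and Lemma A1(ii), both $|\mu|^2$ and $|\mu^*|^2$ are $o(\Lambda)$. With $r=\sum_{k=0}^4(-1)^km_k$, (A7) gives
$$R_0=r+Q+o_{\mathbb P}(\Lambda),\qquad R_0^*=r^*+Q^*+o_{\mathbb P}(\Lambda).$$
We compare $r$ with $r^*$.

*Terms with $k\le2$.* Let $V_i^\top$ be the rows of $V$. Then $M_i=\lambda V_iV_i^\top$, where $\lambda=\gamma c^2+2cs=\gamma+2s+O(s^2)$. By (A5),
$$m_0-m_1+m_2=c^2d+|\mu|^2+c^2\lambda(\lambda-\gamma)\sum_iP_{ii}^2+c^2\lambda^2\psi(P),$$
where $\psi(P)=(\gamma^2-2)\sum_iP_{ii}^3+\sum_{i,k}P_{ik}^3$. The same formula with $s=0$ gives $d+|\mu^*|^2+\gamma^2\psi(H^*)$ for the imputed table.

Because $\omega\ll\kappa\to0$,
$$\sum_iP_{ii}^2\sim d\kappa,\qquad \psi(P)=o(d\kappa),\qquad \sum_{i,k}P_{ik}^4=o(d\kappa^2).$$
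Lemma A1(ii) gives $\|H^*-P\|_F\le C\kappa\sqrt d$, so
$$|\psi(H^*)-\psi(P)|\le C\|H^*-P\|_F\Big(\sum_{i,k}P_{ik}^4\Big)^{1/2}+C\kappa\|H^*-P\|_F^2=o(d\kappa^2).$$
These terms therefore contribute $-ds^2+2\gamma sd\kappa+o(\Lambda)$ to $r-r^*$.

*Terms with $k=3,4$.* For every assignment, $Z-V$ has operator norm $O(|s|)$ and row norms $O(|s|\sqrt\kappa)$. The same then holds for $U^*-V$. Thus
$$|(M_i-M_i^*)t|\le C\sqrt\kappa\,\{|s|\,|V_i^\top t|+|(u_i^*-V_i)^\top t|\},$$
and $\sum_i(M_i-M_i^*)^2\preceq Cs^2\kappa I$. Also $\|U-U^*\|_F\le C|s|\sqrt d$. Hold the imputed table fixed, and replace the factors in $\mathbb E_0(v^\top\Delta^kv)$ by their starred versions one at a time. Lemma A3(i) yields $|m_k-m_k^*|\le C|s|d\kappa^{k/2}=o(d\kappa^2)$.

*Conclusion.* We have $w=(\gamma+s/c)v$ and $w^*=\gamma v^*$. With $F_t(y)=y/(1-t^2y/N)$, this gives $R=F_{\gamma+s/c}(R_0)$ and $R^*=F_\gamma(R_0^*)$. For $y\sim d$ and $t$ near $\gamma$, $\partial_yF_t\to1$ and $\partial_tF_t\sim2td\kappa$. Since $r\sim r^*\sim d$,
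$$F_{\gamma+s/c}(r)-F_\gamma(r^*)=4\gamma sd\kappa-ds^2+o(\Lambda)=4\gamma^2d\kappa^2+o(\Lambda).$$
Apply Lemma A5 with $m=F_{\gamma+s/c}(r)$ and $b=4\gamma^2d\kappa^2$. ∎

**Proof of Theorem 4.** Let $\delta=\|E\|\le1/10$ and $\Lambda=\sqrt d+\theta$. Constants $C$ and those in $O(\cdot)$ are absolute in this proof. For every assignment, $\|\Delta\|\le2\delta$, $|w|^2/N\le\delta^2$ and $Z^\top Z\succeq I/2$.

*Reduction to a second moment.* With $\tilde\Delta=\Delta-ww^\top/N$,
$$R=|v|^2-v^\top\tilde\Delta v+(\tilde\Delta v)^\top(I+\tilde\Delta)^{-1}\tilde\Delta v.$$
It follows that
$$R=d-\theta+Q-v^\top\Delta v+\{1+O(\delta)\}\{|\Delta v|^2+(v^\top w)^2/N\}.\tag{A8}$$
Let $P$ project onto the column space of $U$. The nonzero eigenvalues of $P-H$ are those of $E^\top E$, so $\|P-H\|\le\delta^2$ and $\|P-H\|_F\le\delta\sqrt\theta$. Hence
$$|E^\top\ell|=|E^\top(\ell-\kappa1_N)|\le\delta(\sqrt N\omega+\delta\sqrt\theta),$$
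and $\Gamma+\nu=O(\theta+N\omega^2)$.

Since $m_1=0$, Lemmas A2 and A3 show that $v^\top\Delta v$ and $|\Delta v|^2-m_2$ are $o_{\mathbb P}(\Lambda)$. Also $v^\top w=1_N^\top g+O_{\mathbb P}(\sqrt\theta)$, with $|1_N^\top g|\le\sqrt{d\theta}$. So the last factor in (A8) is $t+o_{\mathbb P}(\Lambda)$, where $t=m_2+(1_N^\top g)^2/N$.

*Evaluation of $t$.* Direct calculation gives
$$\sum_k|M_iu_k|^2=\{1+O(\delta^2)\}(2\ell_i|e_i|^2+2g_i^2),\qquad |M_iu_i|^2=\ell_i^2|e_i|^2+3\ell_ig_i^2,$$
$$(M_iu_k)^\top M_ku_i=3H_{ik}(e_i^\top u_k)(e_k^\top u_i)+H_{ik}^2\,e_i^\top e_k.$$
By Cauchy–Schwarz, the sum of the last expression over $i\ne k$ is at most, in absolute value,
$$3(\omega+\delta^2)\theta+\|EE^\top\|_F\Big(\sum_{i\ne k}H_{ik}^4\Big)^{1/2}\le3(\omega+\delta^2)\theta+2\delta\sqrt\theta\,(\omega\sqrt d+\delta^3\sqrt\theta).$$
Using $|\ell_i-\kappa|\le\omega+\delta^2$, (A2) and (A5), we obtain
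$$t=|U^\top g|^2+\frac{(1_N^\top g)^2}{N}+(2-3\kappa)|g|^2+(2\kappa-\kappa^2)\theta+O(\delta\theta)+o(\Lambda).$$
The first two terms total at most $|g|^2$, because $H+1_N1_N^\top/N\preceq I$. Moreover, $|g|^2\le(\kappa+\omega)\theta$. Thus
$$t\le(5\kappa-4\kappa^2)\theta+O(\delta\theta)+o(\Lambda).$$
For the rescaled table, $g_i=csP_{ii}$, so equality holds up to the same errors.

*Conclusion.* Substituting in (A8),
$$T\le d+Q-\{(1-\kappa)(1-4\kappa)-C\delta\}\theta+o_{\mathbb P}(\Lambda).$$
By Lemma A1(iii), $T_\pi=d+Q^*+O(1)$. For (a), choose $\delta_0$ so that the expression in braces eventually exceeds some $c_1>0$. Then apply Lemma A5 with $b=-c_1\theta$ and $m=d+b$.

For (b), the reverse inequality holds with $+C\delta$ in place of $-C\delta$, and $\theta=ds^2$. For small $\delta_0$ this gives $T\ge d+c_1ds^2-o_{\mathbb P}(d)$, whereas $T_\pi=d+O_{\mathbb P}(\sqrt d)$. ∎

**Proof of Theorem 5.** For (b), take $Y_i(1)=(c+s)\zeta_i$ and $Y_i(2)=(c-s)\zeta_i$ with $\zeta_i\sim\mathcal N(0,I)$. This is a rescaled table on a uniformly random subspace, so Lemma A6 and Theorem 4(b) apply.

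For (a), probabilities and expectations now include the draw of the table. By invariance, take zero means and $\Sigma_1+\Sigma_2=2I$. Let $Y_i^\pm=\{Y_i(1)\pm Y_i(2)\}/2$ have covariances $\Sigma_\pm$, so that $\Sigma_++\Sigma_-=I$. Put $\vartheta=\operatorname{tr}\Sigma_-$ and $n=N/2-1$. Then
$$X^2=2n\,\xi^\top A^{-1}\xi,\qquad \xi=N^{-1/2}\sum_i\eta_iY_i^+\sim\mathcal N(0,\Sigma_+),\qquad A=A_1+A_2.$$
The within-arm scatter matrices $A_j$ are independent Wishart$(n,\Sigma_j)$ matrices, independent of $\xi$.

*Concentration.* The least eigenvalue $\lambda$ of a $d$-dimensional Wishart$(n,I)$ matrix, with $n\ge d\ge2$, satisfies
$$\mathbb P\{\lambda^{-1/2}\ge t\,\mathrm e\sqrt n/(n-d+1)\}\le t^{-(n-d+1)}$$
(Halko et al., 2011, Proposition A.3). We have $A\succeq2\min(\lambda_1,\lambda_2)I$ for two such eigenvalues. So each fixed moment of $N\|A^{-1}\|$ is eventually bounded.

For $0\preceq\Sigma\preceq2I$, the gradient of $\operatorname{tr}(\Sigma A^{-1})$ in the underlying standard normals has squared norm at most $Cd\|A^{-1}\|^3$. The Gaussian Poincaré inequality gives
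$$\operatorname{Var}\operatorname{tr}(\Sigma A^{-1})=O(N^{-2}).\tag{A9}$$
Here and in the next step, one may work with $A+\epsilon I$ and let $\epsilon\downarrow0$. Put $t_j=\mathbb E\operatorname{tr}(\Sigma_jA^{-1})=O(\kappa)$ for $j\in\{1,2,+,-\}$. Then $X^2=Nt_++O_{\mathbb P}(\sqrt d)$.

*The mean.* Let $k_j=\operatorname{tr}(A_jA^{-1})$, so that $k_1+k_2=d$. Gaussian integration by parts in each of the $n$ vectors forming $A_j$ gives
$$\mathbb Ek_j=\mathbb E\{(n-k_j)\operatorname{tr}(\Sigma_jA^{-1})\}-\mathbb E\operatorname{tr}(\Sigma_jA^{-1}A_jA^{-1}).$$
The last expectation lies in $[0,t_j]$. With (A9), this yields $\mathbb Ek_j=t_j(n-\mathbb Ek_j)+O(1)$. Define $1+t_0$ as the harmonic mean of $1+t_1$ and $1+t_2$. It follows that
$$t_0=\bar t-\frac{(t_1-t_2)^2}{4(1+\bar t)}=\frac{\kappa}{1-\kappa}+O(N^{-1}),\qquad \bar t=\frac{t_1+t_2}2=t_++t_-.\tag{A10}$$
Cauchy–Schwarz for $Y_i^+$ and $Y_i^-$, in the inner product defined by $\mathbb EA^{-1}$, gives $(t_1-t_2)^2\le16t_+t_-$. Substituting in (A10) and writing $G=t_0-t_+$, we get
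$$(1+t_0)G\ge(1-3t_0)t_-+(G+t_-)^2.\tag{A11}$$
Since $\kappa\le1/4$, we have $1-3t_0\ge-C/N$, and so $G\ge-C/N$. Jensen's inequality gives $t_-\ge\vartheta/N$. Finally,
$$X^2=\frac{d}{1-\kappa}-NG+O_{\mathbb P}(\sqrt d),$$
and $X^2=d/(1-\kappa)$ corresponds to $T=d$. It suffices to consider subsequences on which $\kappa$ and $\vartheta/d$ converge.

*Large heterogeneity.* Suppose $\lim\vartheta/d>0$. Then (A11) gives $NG\ge c_1d$, through its first term if $\lim\kappa<1/4$ and through its second term otherwise. Since $T_\pi=d+O_{\mathbb P}(\sqrt d)$, the rejection probability tends to zero.

*Small heterogeneity.* Suppose $\vartheta\ll d$. Form a table with no effects by setting $Y_i^\circ(1)=Y_i^\circ(2)=Y_i^++\zeta_i$, where the $\zeta_i\sim\mathcal N(0,\Sigma_-)$ are independent of everything else. Its rows are standard normal.

The matrices with rows $Y_i^*(2)$ and $Y_i^\circ(2)$ have squared Frobenius distance $O_{\mathbb P}(N\vartheta)$. Both have operator norm $O_{\mathbb P}(\sqrt N)$. Their within-arm scatter matrices, and hence their total scatter matrices, have inverses of norm $O_{\mathbb P}(1/N)$. Therefore
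$$N^2\|A^{-1}-(A^\circ)^{-1}\|_F^2+\|H^*-H^\circ\|_F^2=O_{\mathbb P}(\vartheta).$$
The pair $(\xi,\xi^\circ)$ is independent of $(A,A^\circ)$, and $\mathbb E|\xi-\xi^\circ|^2=\vartheta$. So given $(A,A^\circ)$, the difference $X^2-(X^2)^\circ$ has variance $O_{\mathbb P}(\vartheta)$. The new table has $G^\circ=0$, so by (A9) and (A10) the conditional mean is $-NG+O_{\mathbb P}(1)$. Since $NG\ge-C$,
$$T\le d+Q^\circ(\eta)+o_{\mathbb P}(\sqrt d),\qquad T_\pi=d+Q^\circ(\eta')+o_{\mathbb P}(\sqrt d),$$
where $\eta'$ is the new assignment.

By Lemma A6, $(\sigma^\circ)^2\ge d$ with probability tending to one. Given both tables, $Q^\circ(\eta)/\sigma^\circ$ and $Q^\circ(\eta')/\sigma^\circ$ are independent, and they are asymptotically standard normal by Lemma A2. The conditional rejection probability is therefore at most $\alpha+o_{\mathbb P}(1)$. Averaging over the $\zeta_i$ finishes the proof. ∎

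## A3. Proofs of Other Results

**Proof of Proposition 1.** (a) Apply Lemma A4 with $\Lambda=d\kappa\gg\sqrt d$. Since $\theta=0$ and $\sum_{i,k}H_{ik}^3=|\sum_iu_i^{\otimes3}|^2\ge0$, we have $T\ge d-o_{\mathbb P}(d\kappa)$. Hence
$$X^2\ge T+T^2/N\ge d+\{1-o_{\mathbb P}(1)\}d\kappa.$$
The $\chi^2_d$ critical value is $d+O(\sqrt d)$.

(b) The representation of $X^2$ in the proof of Theorem 5 holds with $\xi\sim\mathcal N(0,I)$. So $X^2=N\bar t+O_{\mathbb P}(\sqrt d)$. Here $t_1-t_2=2r\bar t$ and $\bar t\ge\kappa$, so (A10) gives $\bar t-t_0\ge c_1\kappa^2$. Thus $T\ge d+c_0d\kappa-O_{\mathbb P}(\sqrt d)$, whereas $T_\pi=d+O_{\mathbb P}(\sqrt d)$. ∎

**Proof of Proposition 2.** Take $\Lambda=\sqrt d+\theta+\nu+\gamma^2d\kappa^2\log(1/\kappa)$. It meets the conditions of Lemma A4 in both cases. Since $\|\gamma U+E\|^2\le1+\gamma^2$, we have $B\le(1+\gamma^2)\nu-\theta$. Lemma A1(ii) gives $\nu^*=\nu+o_{\mathbb P}(\Lambda)$. Therefore
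$$T_\pi+D\ge m+(\Lambda-\sqrt d)+Q^*+o_{\mathbb P}(\Lambda).$$
Apply Lemma A5 with $T_\pi+D$ in place of $T_\pi$ and $b=\sqrt d-\Lambda\le0$. ∎
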